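# A Theory for Metalearning Generative Models from Few Samples per Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Large models often share one backbone across many small data sources and fit a short adapter to each. For general noisy models with $b$-bit adapters, existing guarantees need about $b/\epsilon^2$ samples from every source to reach error $\epsilon$, however many sources there are. This paper determines, up to logarithmic factors, how few samples per source suffice. For any realizable family of densities, $O(b)$ samples per source give error $\epsilon$ on new sources, provided the adapter may grow by a factor $\log(1/\epsilon)$. The number of sources is $\epsilon^{-O(b)}$ times the bracketing entropy of the backbones. Both the sample size and the exponent are nearly optimal. If the learner must return a backbone from the original class, the answer changes. For bounded densities, $\tilde\Theta(b/\epsilon)$ samples per source are then necessary and sufficient, and marginal maximum likelihood attains the optimal trade-off between samples and sources. The results extend to real-valued analytic adapters.

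## 1 Introduction

Training data often come from a great number of sources, such as users, patients or devices, with only a few records from each. A common design combines a large shared *backbone* with a small source-specific *adapter*, such as an embedding, a prompt or an output head. Training should produce a backbone under which a new source can be fitted by its adapter alone.

General theory does not explain when small sources allow this. With $K$ sources, $m$ samples per source and a $b$-bit adapter, the bounds for general model classes contain a term of order $\sqrt{b/m}$ that does not decrease with $K$ (Baxter, 2000; Maurer et al., 2016; Tripuraneni et al., 2020; Wang et al., 2025). Kong et al. (2020) asked when many small tasks can compensate for a lack of large ones. Aliakbarpour et al. (2024) asked how few samples per task permit metalearning. Answers are known for linear models and for noiseless classification. To our knowledge, the general question has remained open: *how small can noisy sources be if a backbone is to be learned from them, and how many such sources does it take?*

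Our first contribution is that $m=O(b)$ suffices for every accuracy and every family of densities (Theorem 3.5 and Corollary 4.1). The learner returns a model with $b\lceil\log_2(1/\epsilon)\rceil$ adapter bits. We build on the one-sided bracketing analysis of multi-source likelihoods by Wang et al. (2025). Upper brackets are preserved by products and mixtures, so that analysis can treat a whole source as one observation, with its adapter integrated out.

Our second contribution concerns *proper* learners, which must return a backbone from the given class. For bounded densities we prove the error rate

$$
\tilde O\left(\frac{b}{\sqrt{m\ell}}\right),\qquad \ell=\min\{m,\max\{b,\log K\}\},
$$

with the backbone complexity suppressed (Theorem 3.7 and Corollary 4.1). As $K$ grows, the error falls from $\sqrt{b/m}$ to its square $b/m$.

The main technical step is a covering lemma in $L^1$. Consider the densities whose $k$-th tensor powers lie close to a fixed $R$-dimensional space. Once $k$ exceeds a constant times $\log R$, they have an $\epsilon$-cover of size $R^{\lceil\log_2(1/\epsilon)\rceil}$. For proper learning, the same low rank lets us evaluate high-degree radial polynomials at a cost independent of the data dimension.

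Finally, Section 5 gives lower bounds for both kinds of learner. The table summarizes the worst-case requirements, again without the backbone complexity.

| Output | Samples per source | Number of sources |
|---|---|---|
| Enlarged adapter, arbitrary densities | $\tilde\Theta(b)$ | $\epsilon^{-\tilde\Theta(b)}$ |
| Original class, bounded densities, $b\gtrsim\log m$ | $\tilde\Theta(b/\epsilon)$ | $\exp\tilde\Theta\big(b^2/(m\epsilon^2)\big)$ for $b/\epsilon\ll m\ll b/\epsilon^2$ |

## 2 Problem formulation

**Elementary notations.** Densities are taken with respect to a known $\sigma$-finite measure $Q$ on a space $\mathcal Z$. We write $p^{\otimes k}(z_1,\dots,z_k)=\prod_jp(z_j)$, $\langle g,p\rangle=\int gp$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The affinity of two nonnegative functions is $\mathrm{Aff}(p,q)=\int\sqrt{pq}$. For densities, $\mathrm{TV}(p,q)\le\|\sqrt p-\sqrt q\|_2$ and $\mathrm{Aff}^2\le1-\mathrm{TV}^2$. The letters $c,C$ denote positive absolute constants, and tildes hide logarithmic factors. We assume the usual measurability conditions.

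### 2.1 Data from many small sources

A model is a family of densities $p_{\phi,\psi}$ indexed by an adapter $\phi\in\Phi$ and a backbone $\psi\in\Psi$. Write $\mathcal P_\psi=\{p_{\phi,\psi}:\phi\in\Phi\}$.

There is an unknown backbone $\psi^*\in\Psi$ and an arbitrary unknown distribution $G^*$ on $\Phi$. Independently for $i=1,\dots,K$, source $i$ draws a hidden adapter $\phi_i\sim G^*$ and reveals $\mathbf z_i\sim p_{\phi_i,\psi^*}^{\otimes m}$.

This includes supervised learning with a common covariate law. In that case $z=(x,y)$, the covariate law is part of $Q$, and $p_{\phi,\psi}$ is the conditional density of the label.

### 2.2 Training and evaluation

**Joint training.** Joint maximum likelihood estimation (MLE), analyzed by Wang et al. (2025), maximizes $\prod_ip_{\phi_i,\psi}^{\otimes m}(\mathbf z_i)$ over $\psi,\phi_1,\dots,\phi_K$.

**Marginal training.** Let $f_{\psi,G}=\int p_{\phi,\psi}^{\otimes m}\,dG(\phi)$ and $f^*=f_{\psi^*,G^*}$. The marginal MLE of Kiefer and Wolfowitz (1956) is

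$$
(\hat\psi,\hat G)\in\arg\max_{\psi,G}\ \prod_{i=1}^Kf_{\psi,G}(\mathbf z_i).
$$

We assume that a maximizer exists.

**Evaluation on new sources.** The *transfer error* of a set $\mathcal F$ of densities is

$$
\mathrm{err}(\mathcal F)=\mathbb E_{\phi\sim G^*}\inf_{q\in\mathcal F}\mathrm{TV}(p_{\phi,\psi^*},q).
$$

A *proper learner* outputs some $\mathcal P_\psi$. A *$b'$-bit learner* outputs any $\mathcal F$ with $|\mathcal F|\le2^{b'}$.

Given $n$ samples from a new source, minimum-distance selection within such an $\mathcal F$ has expected error at most $3\,\mathrm{err}(\mathcal F)+C\sqrt{b'/n}$ for $b'\ge1$ (Devroye and Lugosi, 2001). Thus $b'$ controls the cost of adaptation.

## 3 Provable advantage of many small sources

### 3.1 Complexity of backbones and adapters

We measure the backbone class by the conditional upper bracketing number of Wang et al. (2025), with the adapter as the condition.

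**Definition 3.1 (Upper brackets and adapter nets).** $N_\Psi(\gamma)$ is the smallest size of a collection of families $u=(u_\phi)_{\phi\in\Phi}$ of nonnegative functions such that:

- $\int u_\phi\le1+\gamma$ for every $\phi$;
- every $\psi$ has a family $u$ in the collection with $p_{\phi,\psi}\le u_\phi$ for all $\phi$.

$N_\Phi(\gamma)$ is the smallest size of a set $\Phi_\gamma\subset\Phi$ such that every $\phi$ has a $\phi'\in\Phi_\gamma$ with $e^{-\gamma}p_{\phi',\psi}\le p_{\phi,\psi}\le e^\gamma p_{\phi',\psi}$ for all $\psi$.

Throughout, $\delta\in(0,1/2]$ is the failure probability, and

$$
N=N_\Phi(1/m),\qquad S=\log N_\Psi\big(\tfrac1{Km}\big)+\log N_\Phi\big(\tfrac1{Km}\big)+\log\tfrac1\delta .
$$

The letter $H$ denotes any number with $H\ge\log(mN)+3$.

**Definition 3.2 (Adapter rank).** $R(k,\zeta)$ is the smallest $R$ such that every $\psi$ has a subspace $V_\psi\subset L^1(Q^k)$ of dimension at most $R$ with the following property. For every $\phi$, some $v\in V_\psi$ satisfies $|p_{\phi,\psi}^{\otimes k}-v|\le\zeta\,p_{\phi,\psi}^{\otimes k}$ pointwise.

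If $|\Phi|\le2^b$, then $N_\Phi(\gamma)\le2^b$ and $R(k,\zeta)\le2^b$ for all arguments.

### 3.2 Guarantee for marginal MLE

**Proposition 3.3 (Bracketing bounds for marginal MLE, proof in Appendix A.1).** Each of the following holds with probability at least $1-\delta$.

1. $\mathrm{err}(\mathcal P_{\hat\psi})\le3\sqrt{H/m+S/K}$.
2. If $\eta\in(0,1]$ and $K\ge2\cdot10^7NS\eta^{-6}$, then some distribution $G$ satisfies $\|f_{\hat\psi,G}-f^*\|_1<\eta$.

Part 1 recovers the usual rate. Part 2 has no error floor, but it concerns only the law of $m$ samples from a random source. That law need not identify the sources. The next two subsections show what it does determine.

### 3.3 Guarantee with an enlarged adapter

**Lemma 3.4 (Small covers from low rank, proof in Appendix A.2).** Let $V\subset L^1(Q^k)$ have dimension at most $R$, where $R\ge1$, $k$ is even and $k\ge1024\log(4R)$. For $\epsilon\in(0,1/2]$, define

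$$
\mathcal C_\epsilon(V)=\Big\{\text{densities }p:\ \min_{v\in V}\|p^{\otimes k}-v\|_1\le(\epsilon/4)^k\Big\}.
$$

Then $\mathcal C_\epsilon(V)$ has an $\epsilon$-cover in total variation consisting of at most $R^{\lceil\log_2(1/\epsilon)\rceil}$ densities.

The required order $k$ does not depend on $\epsilon$. The reason is that magnifying a small ball is an affine operation, which cannot increase the rank. The same packing bound therefore applies at every scale.

Our learner computes the marginal MLE $\hat\psi$ and takes $V_{\hat\psi}$ from Definition 3.2 with $\zeta=(\epsilon/4)^{2k}$. It outputs a cover $\hat{\mathcal F}$ of $\mathcal C_\epsilon(V_{\hat\psi})$ as in Lemma 3.4.

**Theorem 3.5 (Transfer from few samples per source, proof in Appendix A.3).** Let $\epsilon\in(0,1/2]$, let $k$ be even, and put $R=R(k,(\epsilon/4)^{2k})$. Suppose

$$
k\ge1024\log(4R),\qquad m=2k,\qquad K\ge NS(4/\epsilon)^{25k}.
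$$

Then $|\hat{\mathcal F}|\le R^{\lceil\log_2(1/\epsilon)\rceil}$, and $\mathrm{err}(\hat{\mathcal F})\le2\epsilon$ with probability at least $1-\delta$.

The theorem assumes no boundedness, separation, identifiability or task diversity. Additional samples from a source may be discarded.

### 3.4 Guarantee within the original class

In this subsection, $Q$ is a probability measure and all model densities are at most $B$. For any classifier with $M$ labels, one may take $B=M$.

**Proposition 3.6 (A poor backbone changes the marginal law, proof in Appendix A.4).** Let $k$ be even with $2H\le k\le m/800$, and put $R=R(k,(Bm)^{-k})$. If $\mathrm{err}(\mathcal P_\psi)>46BH/\sqrt{mk}$, then for every $G$,

$$
\|f_{\psi,G}-f^*\|_1\ge(2R)^{-2}e^{-28k}.
$$

**Theorem 3.7 (Proper transfer, proof in Appendix A.5).** Let $k$ and $R$ be as in Proposition 3.6. If $K\ge SR^{12}e^{175k}$, then with probability at least $1-\delta$,

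$$
\mathrm{err}(\mathcal P_{\hat\psi})\le\frac{46BH}{\sqrt{mk}}.
$$

Here $k$ enters only the analysis. The estimator has no tuning parameter.

## 4 Instantiations

### 4.1 Finite adapters

A *$b$-bit model* has $|\Phi|\le2^b$, with $b\ge1$. Examples are discrete prompts and embeddings stored at finite precision.

**Corollary 4.1 (Finite adapters, proof in Appendix B).** For a $b$-bit model, each of the following holds with probability at least $1-\delta$.

1. With $m=O(b)$ and $K\ge S(4/\epsilon)^{Cb}$, a $b\lceil\log_2(1/\epsilon)\rceil$-bit learner has transfer error at most $2\epsilon$.
2. Suppose the densities are bounded as in Section 3.4 and $K\ge mS$. With $h=b+\log(2m)$,

$$
\mathrm{err}(\mathcal P_{\hat\psi})\le\frac{CBh}{\sqrt{m\cdot\min\{m,\max\{h,\log(K/S)\}\}}}.\tag{1}
$$

Suppose the backbone has $P$ bounded weights and the log-density is uniformly Lipschitz in them. A grid of weights $\psi'$ gives the brackets $e^{\gamma/2}p_{\phi,\psi'}$, so $S=\tilde O(P+b)$. This covers the autoregressive and energy-based models of Wang et al. (2025) with finite-precision source embeddings. In part 1, the backbone size and the data dimension affect only the number of sources.

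### 4.2 Analytic adapters

Let $\Phi=[0,1]^r$ and $L\ge1$. A model is *$(r,L)$-analytic* if every map $\phi\mapsto\log p_{\phi,\psi}(z)$ extends holomorphically to the complex $\ell_\infty$-neighborhood of $\Phi$ of radius $1/L$, and is $L$-Lipschitz there in $\ell_\infty$.

Exponential tilts $p_{\phi,\psi}(z)\propto\exp(e_\psi(z)+\phi^\top g_\psi(z))$ with $\|g_\psi(z)\|_1\le L/4$ are examples. So are linear softmax heads on bounded features. The backbone itself need not be smooth.

**Corollary 4.2 (Analytic adapters, proof in Appendix B).** For an $(r,L)$-analytic model, Corollary 4.1(1) holds with $b$ replaced by $Cr\log(2Lr\log(4/\epsilon))$. Corollary 4.1(2) holds with $h=r\log(2LBm)$.

### 4.3 Lipschitz adapters

**Corollary 4.3 (Lipschitz adapters, proof in Appendix B).** Suppose $\log p_{\phi,\psi}(z)$ is $L$-Lipschitz in $\phi\in[0,1]^r$, with $L\ge1$. Then Corollary 4.1(2) holds with $h=r\log(2LBm)$ and with $\log(K/S)$ replaced by $\log(K/S)/h$.

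Hence $\tilde O(Br/\epsilon)$ samples per source also suffice for real-valued embeddings fed into ReLU networks.

## 5 Lower bounds

All models in this section have binary labels and $B=2$. Learners may be randomized.

**Theorem 5.1 (Limits of all learners, proof in Appendix C.2).** Let $b'\ge b$ be positive integers with $t=\lfloor b/\log_2(16(b'+2))\rfloor\ge1$. For every $m$ and $K$, there is a $b$-bit model with at most $2^{16(b'+2)}$ backbones on which every $b'$-bit learner satisfies

$$
\sup_{\psi^*,G^*}\mathbb E\,\mathrm{err}(\hat{\mathcal F})\ge
\begin{cases}
1/32,& m\le t,\\[2pt]
\frac1{160}\sqrt{t/m}\;K^{-1/t},& m>t.
\end{cases}
$$

The same bound holds for a $(b,10b)$-analytic model.

Thus, even if the adapter may grow polynomially, $\tilde\Omega(b)$ samples per source are needed. For $m>t$, error $\epsilon$ requires $K\ge(ct/(m\epsilon^2))^{t/2}$. In particular, the rate $\sqrt{b/m}$ is nearly optimal as long as $K\le e^t$.

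**Theorem 5.2 (Limits of proper learners, proof in Appendix C.3).** In each case below, there is a model with two backbones on which every proper learner has worst-case expected transfer error at least the stated amount.

1. If $1\le r\le m$ and $\ell=\min\{m,\max\{r,\log K\}\}$, there is an $(r,210m)$-analytic model with error at least $cr/\sqrt{m\ell}$.
2. If $10+2\log_2m\le b\le m$ and $\ell=\min\{m,\max\{b,\log K\}\}$, there is a $b$-bit model with error at least $cb/(\sqrt{m\ell}\,\log(e\ell/b))$.

These bounds match (1) up to logarithmic factors when $B=O(1)$ and $\log S=O(h)$. Joint training does not attain (1).

**Proposition 5.3 (Error floor of joint MLE, proof in Appendix C.4).** For $1\le b\le m$, there is a $b$-bit model with two backbones on which the transfer error of joint MLE converges almost surely to $\frac18\sqrt{b/m}$ as $K\to\infty$.

## 6 Related works

**Guarantees for MLE.** The likelihood-ratio argument comes from Wong and Shen (1995). We use the one-sided form of Ge et al. (2024), in the conditional version of Wang et al. (2025). Neyman and Scott (1948) showed that source-specific parameters can make joint MLE inconsistent. Kiefer and Wolfowitz (1956) proved consistency of marginal MLE under identifiability, which fails in our setting. Our sparsification of mixtures is a Maurey-type argument, related to Li and Barron (1999).

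**Theory on metalearning.** Kong et al. (2020) and Tripuraneni et al. (2021) learn from small tasks by using linear structure. Aliakbarpour et al. (2024) learn an $r$-dimensional linear representation for noiseless halfspaces from $r+2$ samples per task. Their guarantee for noisy labels needs a task size that grows with $1/\epsilon$. Alon et al. (2024) also study the number of samples per task in the noiseless case. Theorem 3.5 gives a task size independent of $\epsilon$ for every noisy model with a finite adapter.

**Learning mixtures.** Identifying a general mixture of $2^b$ distributions from grouped observations takes $2^{b+1}-1$ samples per group (Rabani et al., 2014; Vandermeulen and Scott, 2019). We show that a short list of candidates takes only $O(b)$.

The closest method is that of Diakonikolas and Kane (2020), and the strategy of covering the near-zero set of polynomials obtained from moments is theirs. In our notation, their Euclidean covers have size $(R/\epsilon)^{O_k(R^{1/k})}$. Lemma 3.4 applies to arbitrary densities in $L^1$ and has log-size $O(\log R\,\log(1/\epsilon))$ at $k\asymp\log R$. Test functions that annihilate the source-specific parameter also appear in functional differencing (Bonhomme, 2012).

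**Populations of parameters.** Tian et al. (2017) and Vinayak et al. (2019) obtained the rates $1/m$ and $1/\sqrt{m\log K}$ for a population of coin biases. We borrow their use of Chebyshev polynomials and moment matching. Related separation thresholds for Gaussian mixtures appear in Regev and Vijayaraghavan (2017) and Qiao et al. (2022). Bound (1) treats unknown nonlinear families in any data dimension and identifies the dependence on adapter size.

## 7 Conclusion and discussion

Many small sources can replace large ones. About $b$ samples per source suffice if the adapter may grow slightly, and about $b/\epsilon$ are needed if the output must stay in the original class. In the worst case, either saving requires a number of sources that is nearly exponential in $b$.

The results assume realizability and are statistical: we give no efficient algorithm and have not optimized constants. The upper and lower bounds differ by logarithmic factors, which for the number of sources appear in the exponent. We do not know whether the factor $B$ can be removed from Theorem 3.7, or whether Theorem 3.5 extends to adapters that are only Lipschitz.

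## A Proofs for Section 3

### A.1 Proof of Proposition 3.3

Put $\gamma=1/(Km)$. Fix a smallest collection of upper brackets at scale $\gamma$, and smallest nets $\Phi_\gamma$ and $\Phi_{1/m}$. Let $\hat u$ be a bracket for $\hat\psi$, and write $\hat f=f_{\hat\psi,\hat G}$. In this proof, the index $c$ ranges over $\Phi_{1/m}$.

**Part 1.** Write $p_i=p_{\phi_i,\psi^*}$. We have $\hat f\le e\sum_c\hat u_c^{\otimes m}$. The mixture with backbone $\psi^*$ and uniform weights on $\Phi_{1/m}$ is at least $p_i^{\otimes m}/(eN)$, and its likelihood is at most that of $\hat f$. Hence $\prod_iY_i(\hat u)\ge1$, where

$$
Y_i(u)=\left(\frac{e^2N\sum_cu_c^{\otimes m}(\mathbf z_i)}{p_i^{\otimes m}(\mathbf z_i)}\right)^{1/(2m)}.
$$

For fixed $u$, Jensen's inequality and subadditivity of the square root give

$$
\mathbb E[Y_i(u)\mid\phi_i]\le\Big(e\sqrt N\sum_c\mathrm{Aff}(u_c,p_i)^m\Big)^{1/m}\le e^{2H/m}\max_c\mathrm{Aff}(u_c,p_i).
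$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, every $u$ with $\prod_iY_i(u)\ge1$ has $(\mathbb EY_1(u))^K\ge e^{-S}$. On this event,

$$
\mathbb E_{\phi\sim G^*}\max_c\mathrm{Aff}(\hat u_c,p_{\phi,\psi^*})\ge1-\frac{2H}m-\frac SK .
$$

For a density $p$, we have $\|\sqrt{\hat u_c}-\sqrt p\|_2^2\le2+\gamma-2\mathrm{Aff}(\hat u_c,p)$. Also $\|\sqrt{\hat u_c}-\sqrt{p_{c,\hat\psi}}\|_2^2\le\gamma$. Therefore

$$
\mathrm{err}(\mathcal P_{\hat\psi})\le\sqrt{\gamma+4H/m+2S/K}+\sqrt\gamma .
$$

Since $\gamma\le H/(3m)$, part 1 follows.

**Part 2: sparsification.** Put $\tau=(\eta/12)^2$, $\lambda=\tau/N$ and $J=\lceil eN/\tau^2\rceil\le3N/\tau^2$. The hypothesis on $K$ gives $JS/K\le\tau/2$ and $1/K\le\tau$.

Let $E=\sum_cp_{c,\hat\psi}^{\otimes m}$, so that $p_{\phi,\hat\psi}^{\otimes m}\le eE$ for all $\phi$. Draw $\xi_1,\dots,\xi_J$ independently from $\hat G$, and put $g=\frac1J\sum_jp_{\xi_j,\hat\psi}^{\otimes m}$.

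Fix a data point. Almost surely $\hat f>0$ there, and so $E>0$. The variable $X=g+\lambda E$ has mean $\bar X=\hat f+\lambda E$ and variance at most $eE\bar X/J$. Since $X\ge\lambda E$ and

$$
\log X-\log\bar X\ge\frac{X-\bar X}{X}=\frac{X-\bar X}{\bar X}-\frac{(X-\bar X)^2}{X\bar X},
$$

we get $\mathbb E\log X\ge\log\hat f-e/(\lambda J)\ge\log\hat f-\tau$. Summing over the data, some choice of the $\xi_j$ satisfies

$$
\prod_ie^\tau(g+\lambda E)(\mathbf z_i)\ge\prod_i\hat f(\mathbf z_i)\ge\prod_if^*(\mathbf z_i).
$$

**Part 2: upper brackets.** Round each $\xi_j$ to $\xi_j'\in\Phi_\gamma$ and set

$$
v=e^{2\tau}\Big(\frac1J\sum_j\hat u_{\xi'_j}^{\otimes m}+\lambda\sum_c\hat u_c^{\otimes m}\Big).
$$

Then $v\ge e^\tau(g+\lambda E)$ and $\int v\le e^{4\tau}\le1+8\tau$. The function $v$ belongs to a data-independent collection of size at most $N_\Psi(\gamma)N_\Phi(\gamma)^J$.

For a fixed member $v$, Markov's inequality bounds the probability of $\prod_iv(\mathbf z_i)\ge\prod_if^*(\mathbf z_i)$ by $\mathrm{Aff}(v,f^*)^K$. So with probability at least $1-\delta$, our $v$ has $\mathrm{Aff}(v,f^*)\ge e^{-JS/K}\ge1-\tau/2$.

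It follows that $\|\sqrt v-\sqrt{f^*}\|_2^2\le9\tau$. Since $v\ge g$, we also have $\|\sqrt v-\sqrt g\|_2^2\le8\tau$. Hence $\|g-f^*\|_1<12\sqrt\tau=\eta$, and $g$ has the form $f_{\hat\psi,G}$. ∎

### A.2 Proof of Lemma 3.4

We first prove a packing bound at a single scale.

> **Claim.** If $\Delta\in[2\epsilon,2]$ and $p_0$ is a density, then the ball $\|p-p_0\|_1\le\Delta$ contains at most $R$ members of $\mathcal C_\epsilon(V)$ whose pairwise $L^1$ distances exceed $\Delta/2$.

Suppose instead that $p_1,\dots,p_{R+1}$ are such members.

**Magnifying the ball.** Add to $\mathcal Z$ an atom $*$ of measure one. Define the linear map

$$
Ap=\Big(\int p\Big)\mathbf 1_*+\frac1\Delta\Big(p-p_0\int p\Big).
$$

Its $L^1$ operator norm is at most $1+2/\Delta\le2/\epsilon$. By Fubini's theorem, $A^{\otimes k}$ has norm at most $(2/\epsilon)^k$.

Write $Ap_i=\mathbf 1_*+y_i$. Then $\|y_i\|_1\le1$ and $\|y_i-y_j\|_1>1/2$ for $i\ne j$. Put $\alpha_i=1/\|Ap_i\|_1\in[1/2,1]$ and $x_i=\alpha_iAp_i$. The $x_i$ are signed functions of norm one, and

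$$
\|x_i-x_j\|_1=|\alpha_i-\alpha_j|+\|\alpha_iy_i-\alpha_jy_j\|_1\ge\alpha_i\|y_i-y_j\|_1>\tfrac14 .
$$

**Two kinds of separation.** Write $x_i=s_ia_i$, where $a_i=|x_i|$ is a density and $s_i$ takes values $\pm1$. Pointwise,

$$
|x_i-x_j|\le|a_i-a_j|+2a_j\mathbf 1\{s_i\ne s_j\}.
$$

Call $j$ *far from $i$* if $\|a_i-a_j\|_1\ge1/8$. In that case $\mathrm{Aff}(a_i,a_j)\le e^{-1/512}$. If $j\ne i$ is not far from $i$, then

$$
0\le\langle s_i,x_j\rangle=1-2\int_{s_i\ne s_j}a_j\le\tfrac78 .
$$

The first inequality holds because the signs agree at $*$, where $a_j$ has mass at least $1/2$.

**A diagonally dominant matrix.** Put $n=k/2$ and $\omega=e^{-n/512}\le1/(4R)$. Let $E_i$ be the set of $n$-tuples on which $a_i^{\otimes n}>a_j^{\otimes n}$ for every $j$ far from $i$. The affinity bound gives

$$
a_i^{\otimes n}(E_i)\ge1-R\omega,\qquad a_j^{\otimes n}(E_i)\le\omega\quad\text{for every }j\text{ far from }i.
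$$

Define $g_i=(\mathbf 1_{E_i}s_i^{\otimes n})\otimes s_i^{\otimes n}$, so that $|g_i|\le1$, and set

$$
M_{ij}=\langle g_i,x_j^{\otimes k}\rangle=\Big(\int_{E_i}s_i^{\otimes n}x_j^{\otimes n}\Big)\langle s_i,x_j\rangle^n .
$$

Then $M_{ii}\ge3/4$. For $j\ne i$, both factors have absolute value at most one, and one of them has absolute value at most $\omega$. Thus $\sum_{j\ne i}|M_{ij}|\le1/4$.

Choose $v_j\in V$ with $\|p_j^{\otimes k}-v_j\|_1\le(\epsilon/4)^k$. The matrix $M'_{ij}=\alpha_j^k\langle g_i,A^{\otimes k}v_j\rangle$ has rank at most $R$, and $|M'_{ij}-M_{ij}|\le2^{-k}$. Since $(R+1)2^{-k}<1/2$, the matrix $M'$ is strictly diagonally dominant. It therefore has rank $R+1$. This contradiction proves the claim.

**Iteration.** All densities lie in one $L^1$ ball of radius $2$ centered at a density. By the claim, a maximal separated subset covers the part of $\mathcal C_\epsilon(V)$ in a ball of radius $\Delta$ by at most $R$ balls of radius $\Delta/2$.

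Apply this $J=\lceil\log_2(1/\epsilon)\rceil$ times. The smallest radius that is subdivided is $2^{2-J}\ge2\epsilon$. The final radius is $2^{1-J}\le2\epsilon$, which is at most $\epsilon$ in total variation. ∎

### A.3 Proof of Theorem 3.5

Let $\zeta=(\epsilon/4)^{2k}$. Since $k\ge1024$, the hypothesis on $K$ allows Proposition 3.3(2) with $\eta=\zeta^2$. So with probability at least $1-\delta$, some $G$ has $\|f_{\hat\psi,G}-f^*\|_1\le\zeta^2$.

The image of $V_{\psi^*}$ in the quotient space $L^1(Q^k)/V_{\hat\psi}$ has dimension at most $R$. By Auerbach's lemma, it has a basis of unit vectors whose dual functionals have norm one. Extend these functionals by the Hahn–Banach theorem. We obtain at most $R$ functions $g_j$ with $|g_j|\le1$ that annihilate $V_{\hat\psi}$ and satisfy

$$
\mathrm{dist}_1(v,V_{\hat\psi})\le\sum_j|\langle g_j,v\rangle|\qquad\text{for all }v\in V_{\psi^*}.
$$

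By Definition 3.2, $|\langle g_j,p_{\phi,\hat\psi}^{\otimes k}\rangle|\le\zeta$ for every $\phi$. Since $m=2k$,

$$
\mathbb E_{G^*}\langle g_j,p_{\phi,\psi^*}^{\otimes k}\rangle^2=\langle g_j\otimes g_j,f^*\rangle\le\langle g_j\otimes g_j,f_{\hat\psi,G}\rangle+\zeta^2\le2\zeta^2 .
$$

Each $p_{\phi,\psi^*}^{\otimes k}$ is within $\zeta$ of $V_{\psi^*}$ in $L^1$. Hence

$$
\mathbb E_{G^*}\,\mathrm{dist}_1(p_{\phi,\psi^*}^{\otimes k},V_{\hat\psi})\le\zeta+R(1+\sqrt2)\zeta\le4R\zeta .
$$

By Markov's inequality, a new source lies outside $\mathcal C_\epsilon(V_{\hat\psi})$ with probability at most $4R(\epsilon/4)^k\le\epsilon$. Every other source is within $\epsilon$ of $\hat{\mathcal F}$, so $\mathrm{err}(\hat{\mathcal F})\le2\epsilon$. The size bound is Lemma 3.4. ∎

### A.4 Proof of Proposition 3.6

Let $\eta=\|f_{\psi,G}-f^*\|_1$, and put

$$
\rho=\sqrt{128k/m}<1,\qquad a=2H\rho/k\le\rho .
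$$

The assumptions give $1/m\le\min\{a/2,\rho/10\}$.

**Smoothing.** Keep each sample with probability $1/(2B)$, and otherwise replace it by a draw from $Q$. This maps a density $p$ to $\tilde p=1+(p-1)/(2B)\in[1/2,3/2]$, and it does not increase the distance between the mixtures. Moreover, $|\tilde p-\tilde q|\le1/2$ and $\mathrm{TV}(p,q)\le B\|\tilde p-\tilde q\|_2$.

From now on all densities are smoothed, and we omit the tildes. The net $\Phi_{1/m}$ gives at most $2N$ centers, whose $L^2$ balls of radius $1/m$ cover $\mathcal P_{\psi^*}\cup\mathcal P_\psi$.

The sources at $L^2$ distance more than $2a$ from $\mathcal P_\psi$ have $G^*$-mass greater than $1/m$. Otherwise the original transfer error would be at most $2Ba+1/m\le46BH/\sqrt{mk}$. By the pigeonhole principle over the $N$ centers of $\mathcal P_{\psi^*}$, some center $p_0$ satisfies

$$
G^*\{\|p-p_0\|_2\le1/m\}\ge e^{-H},\qquad\|p-p_0\|_2\ge a\ \text{ for all }p\in\mathcal P_\psi.\tag{2}
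$$

Write $\theta=p-p_0$ and $t=\|\theta\|_2^2$. Let $\mu$ be the law of $p$ under $(\psi^*,G^*)$ minus its law under $(\psi,G)$. Then $|\mu|$ has mass at most $2$.

**Localization.** For each center $p_i$ with $d_i=\|p_i-p_0\|_2\ge\rho$, put $g_i=p_i-p_0$. Consider the event that, for every such $i$, the average of $g_i$ over the first $\lceil m/2\rceil$ samples is at most $\langle g_i,p_0\rangle+d_i^2/2$. Let $w(p)$ be its probability under $p$.

Under any $p$ in the two families, $g_i$ has mean $\langle g_i,p_0\rangle+\langle g_i,\theta\rangle$ and variance at most $\frac32d_i^2$. It deviates from its mean by at most $1$. By Bernstein's inequality, each one-sided deviation of its average by $d_i^2/4$ has probability at most $e^{-md_i^2/102}$.

If $\sqrt t\le1/m$, then $\langle g_i,\theta\rangle\le d_i^2/4$ for every $i$, so $w(p)\ge1-2Ne^{-k}\ge1/2$.

If $t\ge2\rho^2$, a center $p_i$ within $1/m$ of $p$ has $d_i\ge0.9\sqrt t\ge\rho$ and $\langle g_i,\theta\rangle\ge\frac34d_i^2$. Hence

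$$
w(p)\le e^{-mt/128}=e^{-kt/\rho^2}\qquad\text{for }t\ge2\rho^2.\tag{3}
$$

**A separating polynomial.** Let $T_k$ be the Chebyshev polynomial of degree $k$, and define

$$
P(t)=1+T_k\Big(1+\frac{a^2-t}{\rho^2}\Big)=\sum_{j=0}^kc_jt^j .
$$

Since $k$ is even, $P\ge0$ everywhere. It has three further properties.

- For $t\le a^2/4$, the argument of $T_k$ is at least $\cosh(a/\rho)$. Thus $P(t)\ge\frac12e^{ka/\rho}=\frac12e^{2H}$.
- For $a^2\le t\le2\rho^2$, the argument lies in $[-1,1]$. Thus $P(t)\le2$.
- For $t\ge2\rho^2$, we have $P(t)\le1+(2t/\rho^2)^k\le1+e^{kt/\rho^2}$.

By (2) and (3), $wP\le2$ on $\mathcal P_\psi$. The mean of $wP$ under $G^*$ is at least $e^H/4\ge5$. Therefore

$$
\int P(t)\,w\,d\mu\ge3.\tag{4}
$$

The absolute values of the coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$. Hence

$$
\sum_j|c_j|\rho^{2j}\le1+\big(3(1+\sqrt2)\big)^k\le9^k.\tag{5}
$$

**Moment tensors.** Put $n=\lfloor m/400\rfloor$, so that $n\ge2k$ and $n\ge m/800$. Define

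$$
F=\int(p/p_0)^{\otimes n}\,w\,d\mu,\qquad M_j=\int\theta^{\otimes j}\,w\,d\mu .
$$

Norms of $F$ are taken under $p_0^{\otimes n}$, and norms of $M_j$ under $Q^j$. Integrating the difference of the two mixtures over the localization event, and keeping $n$ other samples, shows that $\|F\|_1\le\eta$.

Under $p_0$, the function $\theta/p_0$ has mean zero, absolute value at most one and second moment at most $2t$. So $\mathbb E_{p_0}(p/p_0)^3\le1+8t$, and

$$
\|(p/p_0)^{\otimes n}\|_3\le e^{8nt/3}\le e^{kt/\rho^2}.
$$

With (3), this gives $\|F\|_3\le2e^{2k}$. By Hölder's inequality,

$$
\|F\|_2\le\|F\|_1^{1/4}\|F\|_3^{3/4}\le2e^{3k/2}\eta^{1/4}.\tag{6}
$$

Expand $\prod_i(1+\theta(z_i)/p_0(z_i))$ over subsets of the $n$ coordinates. Terms belonging to distinct subsets are orthogonal under $p_0^{\otimes n}$. Since $p_0\le3/2$, we get $\|F\|_2^2\ge\binom nj(2/3)^j\|M_j\|_2^2$. Using $\binom n{2j}\ge(n/2j)^{2j}$, for $j\le k$,

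$$
\|M_{2j}\|_2\le(3k/n)^j\|F\|_2\le19^k\rho^{2j}\|F\|_2.\tag{7}
$$

**Using the rank.** Let $q$ and $q_0$ be the unsmoothed versions of $p$ and $p_0$. The linear map $q\mapsto(q-q_0\int q)/(2B)$ sends $q$ to $\theta$ and is a contraction on $L^2(Q)$. Integrating out a coordinate is also a contraction. So for $j\le k$, the tensor $\theta^{\otimes j}$ is the image of $q^{\otimes k}$ under a fixed linear contraction.

By Definition 3.2 with $\zeta=(Bm)^{-k}$, all these tensors lie within $L^2$ distance $m^{-k}$ of one subspace of dimension at most $2R$. Let $(e_i)$ be an orthonormal basis of that subspace. Then

$$
0\le t^j-\sum_i\langle e_i,\theta^{\otimes j}\rangle^2\le m^{-2k}.
$$

Since $\|\sum_ie_i\otimes e_i\|_2\le\sqrt{2R}$,

$$
\Big|\int t^jw\,d\mu\Big|\le\sqrt{2R}\,\|M_{2j}\|_2+2m^{-2k}.\tag{8}
$$

Combining (4)–(8) and using $9/\rho^2\le m$,

$$
3\le2\sqrt{2R}\,(171e^{3/2})^k\eta^{1/4}+2m^{-k}.
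$$

Since $2m^{-k}\le1$ and $171e^{3/2}\le e^7$, we conclude that $\eta\ge(2R)^{-2}e^{-28k}$. ∎

### A.5 Proof of Theorem 3.7

Take $\eta=(2R)^{-2}e^{-28k}$. Since $N\le e^{k/2}$ and $k\ge6$, we have $2\cdot10^7N\eta^{-6}\le R^{12}e^{175k}$. Proposition 3.3(2) gives, with probability at least $1-\delta$, a distribution $G$ with $\|f_{\hat\psi,G}-f^*\|_1<\eta$. Proposition 3.6 then gives the result. ∎

## B Proofs for Section 4

**Nets and ranks.** For finite adapters, $N,R\le2^b$. For Lipschitz adapters, grids give

$$
N_\Phi(\gamma)\le\lceil L/\gamma\rceil^r,\qquad R(k,\zeta)\le\lceil Lk/\zeta\rceil^r\quad(\zeta\le1).
$$

For analytic adapters, divide $\Phi$ into $\lceil Lk\rceil^r$ equal cubes. Let $\phi$ lie in the cube with center $\phi_0$. On the complex disc $|\omega|\le2$, the function

$$
\omega\mapsto p^{\otimes k}_{\phi_0+\omega(\phi-\phi_0),\psi}(\mathbf z)
$$

has modulus at most $e\,p^{\otimes k}_{\phi_0,\psi}(\mathbf z)\le5\,p^{\otimes k}_{\phi,\psi}(\mathbf z)$. By Cauchy's estimate, its Taylor polynomial of degree $J$, evaluated at $\omega=1$, has relative error at most $5\cdot2^{-J}$.

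This approximation is a polynomial of degree at most $J$ in $\phi$, with coefficients that are functions of $\mathbf z$. Therefore

$$
R(k,\zeta)\le\Big(\lceil Lk\rceil\big(\lceil\log_2(5/\zeta)\rceil+1\big)\Big)^r .
$$

**Enlarged adapters.** The condition $k\ge1024\log(4R(k,(\epsilon/4)^{2k}))$ holds for some even $k=O(b)$ in the finite case. It holds for some even $k=O(r\log(2Lr\log(4/\epsilon)))$ in the analytic case. In both cases $\log N=O(k)$ when $m=2k$. Theorem 3.5 gives the claims.

**Proper learning.** In the finite and analytic cases, take $H=Ch$ so large that $R(k,(Bm)^{-k})\le e^H$ for all $k\le m$. Let $k$ be the largest even integer not exceeding $\min\{m/800,\log(K/S)/181\}$.

If $k\ge2H$, then $R^{12}e^{175k}\le e^{181k}\le K/S$, and Theorem 3.7 gives (1). Otherwise $\min\{m,\log(K/S)\}=O(h)$. Since $K\ge mS$, Proposition 3.3(1) then gives error $O(\sqrt{h/m})$, which again implies (1).

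In the Lipschitz case, $\log R(k,(Bm)^{-k})\le Ckh$. The same argument applies with $181$ replaced by $Ch$. ∎

## C Proofs for Section 5

All constructions use $z=(x,y)$, where $x$ takes finitely many values. Under $Q$, the label $y\in\{\pm1\}$ is uniform and independent of $x$. The densities have the form $p_\theta(x,y)=1+y\theta_x$, so

$$
\mathrm{TV}(p_\theta,p_{\theta'})=\tfrac12\mathbb E_x|\theta_x-\theta'_x| .
$$

### C.1 Moment matching

**Lemma C.1.** Suppose two distributions on $\{\theta:\|\theta\|_\infty\le\gamma\}$ have equal moments up to an integer degree $t\ge1$. Let $f,f'$ be the corresponding mixtures of $p_\theta^{\otimes m}$. If $m\le t$, then $f=f'$. If $\lambda=em\gamma^2/t\le1/2$, then $\mathrm{TV}(f,f')\le\lambda^{t/2}$.

*Proof.* Let $\mu$ be the difference of the two distributions. Then

$$
\|f-f'\|_2^2=\sum_{j=0}^m\binom mj\iint(\mathbb E_x\theta_x\theta'_x)^j\,d\mu(\theta)\,d\mu(\theta').
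$$

The terms with $j\le t$ vanish. Each remaining term is at most $4(em\gamma^2/j)^j\le4\lambda^j$. So the sum is at most $8\lambda^{t+1}\le4\lambda^t$. Finally, $\mathrm{TV}(f,f')\le\frac12\|f-f'\|_2$. ∎

### C.2 Proof of Theorem 5.1

**The model.** Let $D$ be the power of two in $[8(b'+2),16(b'+2))$, and let $x$ be uniform on the field $\mathbb F_D$. An adapter $\phi$ is a polynomial over $\mathbb F_D$ of degree less than $t$. There are $D^t\le2^b$ adapters.

Let $G^*$ be uniform, and put $\sigma_x(\phi)=(-1)^{\mathrm{Tr}\,\phi(x)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. These signs are uniform and $t$-wise independent. A backbone is a vector $\psi\in\{\pm1\}^D$, and

$$
\theta_x=\gamma\,\psi_x\sigma_x(\phi),\qquad
\gamma=\begin{cases}1/2,&m\le t,\\ \frac1{10}\sqrt{t/m}\,K^{-1/t},&m>t.\end{cases}
$$

**The data reveal little.** For every $\psi$, the law of $\theta$ has the same moments up to degree $t$ as the uniform law on $\{\pm\gamma\}^D$. By Lemma C.1 and subadditivity over sources, the data are within total variation $(e/100)^{t/2}\le1/4$ of a reference law that does not depend on $\psi$.

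**Every short list fails.** Draw $\psi$ uniformly, and first suppose that the data follow the reference law. The parameter $\theta$ of a new source is then uniform on $\{\pm\gamma\}^D$ and independent of the learner's output.

Two such sources that are within $\gamma/8$ of the same density differ in at most $D/4$ coordinates. By Hoeffding's inequality, one density is therefore within $\gamma/8$ of at most an $e^{-D/8}$ fraction of them. The whole output covers a fraction at most $2^{b'}e^{-D/8}\le1/4$.

Under the actual law of the data, the new source is thus uncovered with probability at least $1/2$. The expected transfer error is at least $\gamma/16$.

**The analytic version.** Encode the adapters by vertices of $[0,1]^b$, ignoring unused coordinates, and extend each $\sigma_x$ multilinearly. On the complex neighborhood of radius $1/(10b)$, we have $\prod_i(|\phi_i|+|1-\phi_i|)\le e^{1/5}$.

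Hence $|\theta_x|\le0.62$ there, and every partial derivative of $\theta_x$ is at most $1.23$ in modulus. The log-densities are holomorphic and $10b$-Lipschitz. The sources, and so the lower bound, are unchanged. ∎

### C.3 Proof of Theorem 5.2

Let $d,s$ be positive integers with $sd\ge20\ell$, to be chosen below. Put $\gamma=\frac1{10}\sqrt{\ell/m}$.

**Two distant cosets.** Take a maximal linear code $\mathcal D\subset\mathbb F_2^d$ with minimum distance greater than $d/10$. A Hamming ball of radius $d/10$ has volume $W\le2^{0.47d}$. By maximality, such balls around $\mathcal D$ cover the space.

The dual code $\mathcal C_0=\mathcal D^\perp$ therefore has size at most $W$. Since $W^2<2^d$, some coset $\mathcal C_1$ of $\mathcal C_0$ is at distance greater than $d/10$ from $\mathcal C_0$. By the minimum distance of $\mathcal D$, any $\lfloor d/10\rfloor$ coordinates of a uniform element of either coset are independent and uniform.

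**Two adapter distributions.** For $e\in\{0,1\}$, let $\alpha_e$ give mass $2^{1-s}\binom sj$ to each point $j/s$ with $0\le j\le s$ and $j\equiv e\pmod2$. Their difference is a multiple of an $s$-th finite difference. So $\alpha_0$ and $\alpha_1$ have equal moments below degree $s$.

For $u\in\{0,1\}$, define $G_u$ by drawing $\xi$ uniformly from $\mathcal C_u$ and then drawing $\phi_i\sim\alpha_{\xi_i}$ independently. A monomial of degree at most $sd/10$ has at most $d/10$ variables with exponent at least $s$. Its conditional mean depends only on the corresponding coordinates of $\xi$. Thus $G_0$ and $G_1$ have equal moments up to degree $\lceil\ell\rceil\le sd/10$.

**Two backbones.** Let $D_u$ be the multilinear extension to $[0,1]^d$ of the Hamming distance to $\mathcal C_u$, divided by $d$. Its partial derivatives are at most $1/d$ in absolute value. Let $q(\omega)=\sin^2(\pi s\omega/2)$, so that $q(j/s)$ is the parity of $j$.

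Give $x=0$ probability $1/2$, and give each $x\in\{1,\dots,d\}$ probability $1/(2d)$. Backbone $u$ maps $\phi\in[0,1]^d$ to

$$
\theta_0=\frac\gamma sD_u\big(q(\phi_1),\dots,q(\phi_d)\big),\qquad\theta_i=\gamma(2\phi_i-1)\quad(1\le i\le d).
$$

Under $(u,G_u)$, we have $\theta_0=0$. Apply Lemma C.1 with $t=\lceil\ell\rceil$. If $\ell=m$, the two laws of the data are equal. Otherwise $\ell\ge\log K$, and their total variation distance is at most $K(e/100)^{\ell/2}\le1/2$. So for some $u$, the learner returns backbone $1-u$ with probability at least $1/4$.

Let $\phi$ lie in the support of $G_u$, let $\phi'$ be any adapter, and put $\Delta=\frac1d\|\phi-\phi'\|_1$. Since $|q'|\le\pi s/2$,

$$
\mathrm{TV}(p_{\phi,u},p_{\phi',1-u})\ge\frac\gamma{4s}\Big(\frac1{10}-\frac{\pi s\Delta}2\Big)+\frac{\gamma\Delta}2\ge\frac\gamma{40s}.
$$

The worst-case expected error is therefore at least $\gamma/(160s)$.

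**Part 1.** Take $d=r$ and $s=\lceil20\ell/r\rceil\le21\ell/r$. This gives the stated error.

It remains to check analyticity. On the complex neighborhood of radius $1/(10sd)\ge1/(210m)$, we have $|q|+|1-q|\le\cosh(\pi/(10d))$ and $|q'|\le1.65s$. The product of $d$ factors $|q|+|1-q|$ is at most $1.06$. So every $\theta_x$ is $2\gamma$-Lipschitz in $\ell_\infty$ and has modulus at most $0.12$. The model is therefore $(r,210m)$-analytic.

**Part 2.** Put $\Lambda=10+2\log_2(\ell/b)\le b$. Take $d=\lfloor b/\Lambda\rfloor\ge b/(2\Lambda)$ and $s=\lceil20\ell/d\rceil$. Then $s+1\le42\Lambda\ell/b\le2^\Lambda$.

Restrict the adapters to $\{0,1/s,\dots,1\}^d$. This set has at most $2^b$ points and contains both supports. The error is at least $cb/(\Lambda\sqrt{m\ell})$. ∎

### C.4 Proof of Proposition 5.3

Let $x$ be uniform on $\{1,\dots,b\}$, let $\Phi=\{\pm1\}^b$, and put $\gamma=\frac14\sqrt{b/m}$. The true backbone has $\theta=0$ for every adapter. The other backbone has $\theta=\gamma\phi$, and its transfer error is $\gamma/2$.

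In one source, let $Z_x$ be the sum of the labels observed at $x$. The maximized log-likelihood ratio in favor of the wrong backbone is

$$
\frac m2\log(1-\gamma^2)+\operatorname{artanh}(\gamma)\sum_x|Z_x| .
$$

We have $\mathbb EZ_x^2=m/b$ and $\mathbb EZ_x^4\le4(m/b)^2$. By Hölder's inequality, $\mathbb E|Z_x|\ge\frac12\sqrt{m/b}$. The displayed quantity therefore has mean at least

$$
-m\gamma^2+\tfrac12\gamma\sqrt{mb}=\frac b{16}>0.
$$

By the strong law of large numbers, joint MLE almost surely selects the wrong backbone for all sufficiently large $K$. ∎
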